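# Terminating Preference Elicitation under STV Is Hard Even When the Result Is Not Close

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding when preference elicitation can stop, and finding a manipulation, are intractable for several voting rules. We ask whether this hardness survives when the election is not close. For single-winner STV with unweighted votes and an unbounded number of candidates, we prove that it does, in two senses.

First, fix any $\zeta\in(0,1)$. Unless P = NP, every correct deterministic polynomial time elicitor must sometimes question all $N$ agents, although the votes of the first $N/2+N^\zeta$ already fix the winner. Second, termination and coalition manipulation remain hard when the relevant outcomes withstand arbitrary changes to a small constant fraction of the votes. They are therefore hard for every polynomial time rule that agrees with STV outside near ties.

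A fixed number of candidates gives the opposite answer. Every anonymous and homogeneous rule can then be altered, on arbitrarily narrow near ties only, so that termination and manipulation are polynomial even with weighted votes.

## 1 Introduction

When agents settle a joint decision by voting, their preferences must first be collected. It is natural to stop collecting once the winner can no longer change. Walsh [15] studied how hard it is to recognise this moment, and how that relates to the hardness of manipulation. His reductions, like the earlier one of Conitzer and Sandholm for STV [6], build elections that turn on very few votes.

This leaves two questions. How much does the hardness cost? If we could avoid it by questioning a few more agents, it would matter little. And does the hardness belong to the voting rule, or only to its treatment of near ties? In the second case, a slight change of rule would remove both the obstacle to elicitation and the barrier to manipulation.

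We first determine the cost for STV with unweighted votes and an unbounded number of candidates. No winner can be declared while most of the votes are missing. We show that the winner can be fixed almost as soon as half of the votes are in, and yet, unless P = NP, an efficient deterministic elicitor must go on to the very last agent (Theorem 1 and Corollary 1). This holds for any choice of questions and any order of agents.

We then turn to near ties. With a fixed number of candidates, they account for all of the hardness. Every anonymous and homogeneous rule has an arbitrarily close variant for which the weighted termination and manipulation problems of [15] are polynomial (Theorem 3).

With an unbounded number of candidates, STV has no sufficiently close variant of this kind unless P = NP (Theorem 4 and Corollary 2). This may be surprising. In the early rounds of a large count, most candidates hold a vanishing share of the vote, so an adversary with a constant share can overturn a great many eliminations. We construct a profile whose count corrects such errors as it proceeds. It also follows that manipulation stays hard under a small constant rate of noise, and that the margin of victory cannot be efficiently approximated to within a certain constant fraction of the electorate unless P = NP. The strongest earlier result that we know gives multiplicative inapproximability of the margin [11].

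## 2 Background

A *vote* is a total order over $m$ candidates. A *profile* $P$ gives each vote a non-negative rational weight, and $|P|$ is the total weight. An unweighted profile is a list of $n$ votes of weight 1. In computational problems with weighted votes, the agents have known integer weights written in binary.

A *voting rule* selects one winner, and we assume that it runs in polynomial time. It is *anonymous and homogeneous* if the winner depends only on $P/|P|$.

Under **STV**, each vote is held by its highest ranked remaining candidate. A candidate's *tally* is the weight that it holds. A candidate of least tally is eliminated until only one is left. Our hardness results hold however ties are broken.

The tally of a remaining candidate never falls. We write $T(\theta)$ for the first moment at which all remaining tallies exceed $\theta$. A candidate eliminated before $T(\theta)$ has tally at most $\theta$ when it goes.

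We measure closeness by the total weight that must be added or deleted. Replacing one unweighted vote thus costs at most 2.

**Definition 1.** A profile $P$ is *$\rho$-safe* for a candidate if that candidate wins every profile $Q$ with $\|Q-P\|_1\le\rho$. A rule $f'$ is an *$\varepsilon$-variant* of $f$ if $f'(P)=f(P)$ whenever $P$ is $\varepsilon|P|$-safe under $f$.

Our constructions have two special candidates, $c$ and $p$. We specify a vote by an initial segment. Unless we say otherwise, it continues with $c$ and then $p$, omitting either if already listed, and then with the other candidates in any order.

We use two consequences of the PCP theorem [1].

- **Gap set cover** [4]. For every constant $C>1$, it is NP-hard to distinguish set systems with a cover of size at most $k$ from those with no cover of size at most $Ck$. Here $k$ is part of the input.
- **Gap 3SAT-5** [10]. Consider formulas in which each clause contains three distinct variables and each variable occurs in five clauses. For some rational $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses.

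## 3 Elicitation

We take the following problem from [15].

**Definition 2 (COARSE ELICITATION OVER).**

**Input:** the votes of some agents, the other votes being unknown.

**Output:** true iff all choices of the unknown votes give the same winner.

In FINE ELICITATION OVER, each agent has instead revealed a partial order. The coarse problem is a special case, so our lower bounds apply to both.

### 3.1 Unweighted votes

Given $n$ known votes, $n+1$ further votes can elect anybody. Our first main result is that we cannot tell whether the number needed is one or nearly $n$.

**Theorem 1.** *Fix $\zeta\in(0,1)$. For STV with an unbounded number of candidates, given an unweighted profile $P$ of $n$ votes, it is NP-hard to distinguish the following cases.*

*(a) Some single further vote makes $p$ win. Moreover, $p$ still wins if any number of votes ranking $p$ first are added with it.*

*(b) $c$ wins whenever at most $n-n^\zeta$ arbitrary votes are added.*

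**Proof.** We reduce from gap set cover with $C=48$. Let there be $q$ sets and $u$ elements. By duplicating sets, we may assume that $q>48k$. The plan is that one vote selects a cover, and the count copies this selection into many small districts. Any district without a cover leaks a vote to $c$.

*Construction.* For an integer $r\ge2$, put
$$g=2qr+1,\qquad H=(k+1)gq+u,\qquad s=qH,\qquad V=6ks.$$
Take the least such $r$ with $49V^2\le2^{\zeta r}$. This is logarithmic in the input size. For $1\le j\le k$ and $0\le d\le r$, let
$$\lambda_{j,d}=H+u+jgq+2qd.$$
Note that $\lambda_{j,r}+2=\lambda_{j,0}+g+1<2H$.

The *districts* are the nodes of a complete binary tree of depth $r$. Let $R=2^{r+1}-2$ be the number of districts other than the root. Each district has a candidate called its *sink*, and $k$ *slots*. Each slot has $q$ candidates called *options*, one for each set. Outside the root, each slot also has $q$ candidates called *backers*.

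We list the votes by their first choice. Candidate $c$ has $s$ votes, $p$ has $3V$ votes, and each sink has $s+1$ votes. Now consider slot $j$ of a district at depth $d$, whose sink is $z$.

Option $i$ has $\lambda_{j,0}-g(q-2)$ votes if $d=0$, and $\lambda_{j,d}-2(q-2)$ votes otherwise. They are as follows.

- For each child district and each $i'\ne i$, two votes rank option $i$, then option $i'$ of the child's slot $j$, then $z$.
- If $d=0$, then for each $i'\ne i$, there are $g$ votes that rank option $i$, then option $i'$ of the same slot, then $z$.
- The other votes rank option $i$, then $z$.

There are enough votes for this, since $(g+4)q\le H$ and each option has more than $H$.

Each backer has $\lambda_{j,d}+1$ votes. These rank the backer, then all options of its slot, then $z$. When $j=k$, we replace $u$ of each backer's votes by *element votes*, one for each element. An element vote ranks the backer, then all options of the district whose set contains the element, then $c$.

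Each district contributes at most $2kq\cdot2H+s+1\le V$ votes. Hence $2^r\le n\le(R+5)V\le2RV$, and the construction is polynomial. A candidate from a district is ranked above $c$ or $p$ only in votes from that district or its parent, and so in at most $2V$ votes.

*Suppose that sets $\sigma(1),\dots,\sigma(k)$ form a cover.* Call option $\sigma(j)$ of every slot $j$ *chosen*. The further vote ranks the chosen options of the root in slot order, and then $p$.

We claim that the count begins with $k$ phases. Phase $j$ eliminates all candidates of the slots numbered $j$, except for the chosen options outside the root, which finish with tally above $s$.

At the start of phase $j$, the candidates of slots $j,\dots,k$ hold just their own votes, except that the chosen option of the root's slot $j$ also holds the further vote. Candidates in later slots have tally at least $\lambda_{j,0}+2g>\lambda_{j,r}+2$. The sinks, $c$, $p$ and the survivors of earlier phases have tally at least $s>2H$. None of these is eliminated during the following three steps.

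1. The unchosen options of the root's slot have equal tallies, and the chosen one leads by 1. Each elimination adds $g$ to every remaining option of this slot, so this stays true. The unchosen tallies never exceed $\lambda_{j,0}$, whereas all candidates at greater depth have at least $\lambda_{j,0}+4$. So the unchosen options go first. The chosen one is left with $\lambda_{j,0}+g+1=\lambda_{j,r}+2$.

2. Consider depths $d=1,\dots,r$ in turn. In each parent slot, exactly the unchosen options have gone. Thus, at depth $d$, the unchosen options have tally $\lambda_{j,d}$, the backers have $\lambda_{j,d}+1$, and the chosen options have $\lambda_{j,d}+2$. Deeper candidates have at least $\lambda_{j,d}+4$. The unchosen options go, and their votes pass to sinks or to the next depth. The backers go next, each giving more than $H$ votes to the chosen option of its slot. That option now has more than $qH=s$. If $j=k$, the element votes also pass to chosen options, since these form a cover.

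3. The chosen option of the root now has least tally and is eliminated. Its votes from $P$ pass to the sink, and the further vote moves on.

This proves the claim. After phase $k$, candidate $c$ has tally $s$ and everybody else has more, so $c$ is eliminated. From then on, $p$ has at least $3V$ votes and each rival has at most $2V$. So $p$ wins. Extra votes ranking $p$ first affect none of this, and (a) holds.

*Suppose that no $48k$ sets form a cover.* Add at most $n-n^\zeta$ votes, for a total of $N\le2n-n^\zeta<4RV$. Assume that $c$ is eliminated, and consider the round in which this happens.

Every remaining candidate has tally at least $s$, so fewer than $4RV/s=24Rk$ remain. At least $R/2$ districts other than the root therefore have at most $48k$ remaining candidates. In such a district, the remaining options leave some element uncovered. Since $q>48k$, some backer of slot $k$ has also gone. That backer's vote for that element is held by $c$.

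Hence $c$ has tally at least $R/2$, and so does every remaining candidate. Fewer than $8V$ candidates can then remain. Each rival of $c$ holds at most $3V$ votes of $P$. Since $n^\zeta\ge49V^2$, the tally of $c$ is at least
$$n-24V^2>n-n^\zeta/2\ge N/2.$$
A candidate with a majority is not eliminated. This contradiction proves (b). ∎

A message of [15] is that the choice of elicitation strategy can make termination easier. For STV, no strategy avoids questioning too many agents. By an *elicitor* we mean a deterministic algorithm that adaptively questions agents of its choice and then announces the correct winner. Any question is allowed whose answer is computable in polynomial time from the agent's vote.

**Corollary 1.** *Fix $\zeta\in(0,1)$ and assume P ≠ NP. For every polynomial time elicitor for STV, there are infinitely many unweighted elections in which it questions all $N$ agents, although the votes of the first $N/2+N^\zeta$ agents that it questions fix the winner.*

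**Proof.** Take $P$ from Theorem 1 and let $N=n+\lfloor n-n^\zeta\rfloor$. Then $n\le N/2+N^\zeta$. Simulate the elicitor, assigning a vote to each agent when it is first questioned. The first $n$ agents receive the votes of $P$, and later ones rank $p$ first.

In case (a), the elicitor cannot announce $c$ while an agent is unquestioned, since some completion elects $p$. In case (b), the first $n$ votes fix $c$ as the winner. If the elicitor left an agent unquestioned on all but finitely many instances of case (b), the simulation would distinguish the cases in polynomial time. ∎

The term $n^\zeta$ in Theorem 1 cannot be made much smaller.

**Theorem 2.** *Suppose that ties are broken by a fixed priority order, and that $n^\zeta$ in case (b) is replaced by an integer $t<n/2$. Then the two cases can be distinguished in time $m^{t/2+2}\,\mathrm{poly}(n,m)$.*

**Proof.** Assume (b), and add $n-t$ votes that rank some $x\ne c$ first. Then $x$ has more than a third of the votes and reaches the last round, where it loses to $c$. So at most $t/2$ votes of $P$ rank $x$ above $c$. We check this for each $x$, and answer (a) if it fails.

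Now add one vote $v$ to $P$. While $c$ remains, every rival has tally at most $t/2+1$. When the holder of $v$ is eliminated, the next holder already has at least the same tally, and then gains $v$. Successive holders are thus eliminated with strictly increasing tallies. It follows that $v$ has at most $t/2+2$ holders up to the elimination of $c$. A vote that starts with just these holders gives the same count up to that point. We try all initial segments of this length, and answer (a) iff one of them defeats $c$. ∎

With such tie-breaking, hardness for constant $t$ would imply P = NP. Hardness for polylogarithmic $t$ would put NP in quasi-polynomial time.

### 3.2 Weighted votes

With weights, termination can be hard for as few as three or four candidates [6, 15]. We show that near ties are always to blame. The variant that we construct sees only the total weight on each vote, so an agent of weight $w$ still counts exactly as $w$ agents who agree.

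**Theorem 3.** *Fix $m\ge2$ and $\varepsilon>0$. Every anonymous and homogeneous rule $f$ on $m$ candidates has an anonymous and homogeneous $\varepsilon$-variant $f'$ with the following property. Given weighted agents, each with an arbitrary non-empty set of allowed votes, the set of possible winners under $f'$ can be computed in polynomial time.*

**Proof.** Number the votes $1,\dots,d$, where $d=m!$. Let $E$ be the subspace of $\mathbb R^d$ in which the coordinates sum to zero. For $S\subseteq\{1,\dots,d\}$, write $y(S)=\sum_{i\in S}y_i$ and $b(S)=|S|(d-|S|)/(2d)$. Consider the permutohedron
$$\Pi=\{y\in E: y(S)\le b(S)\text{ for all }S\}.$$
It is the Voronoi cell of the lattice obtained by projecting $\mathbb Z^d$ orthogonally onto $E$ [9, Chapter 21]. Its translates by this lattice therefore tile $E$.

Obtain $\Pi'$ by making the inequality strict for every proper subset $S$ that contains 1. A point lies in $\Pi'$ iff every sufficiently small step in direction $(d-1,-1,\dots,-1)$ takes it into the interior of $\Pi$. This direction is parallel to no facet. So the translates of $\Pi'$, which we call *cells*, partition $E$.

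Let $M=\lceil d/\varepsilon\rceil$, and map each profile $P$ to the point $M(P/|P|-\mathbf 1/d)$. Only finitely many cells are hit. Fix one representative profile for each of them, and let $f'(P)$ be the winner under $f$ of the representative of $P$'s cell. Two points of a cell differ by less than 1 in each coordinate. The representative, scaled to weight $|P|$, is thus within distance $d|P|/M\le\varepsilon|P|$ of $P$. Hence $f'$ is an $\varepsilon$-variant.

It remains to decide which cells can be reached. Scale the weights to sum to $M$, and call an agent *light* if its weight is below $1/(2d)$. At most $2dM$ agents are not light, and we try all of the constantly many choices of their votes. For each choice and each cell, we test by linear programming whether the light agents can reach the cell when they may split their weight among their allowed votes.

We claim that splitting gives no advantage. Suppose that the cell is reached, and let $y\in\Pi'$ be the position within it. Take a light agent with weight $w$ and allowed set $U$. Call $S$ *tight* if its slack $b(S)-y(S)$ is at most $w$. If $S$ and $S'$ are incomparable, their slacks sum to at least
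$$b(S)+b(S')-b(S\cup S')-b(S\cap S')=\frac{|S\setminus S'|\,|S'\setminus S|}{d}>2w.$$
The tight sets therefore form a chain.

Choose $i\in U$ that lies in the fewest tight sets. Every tight set that contains $i$ then contains all of $U$. Move the agent's whole weight to vote $i$. This increases $y(S)$ only if $i\in S$ and $U\not\subseteq S$. Such a set is not tight, and the increase is at most $w$, so its slack stays positive. We are thus still in the same cell. Repeating this for each light agent proves the claim. ∎

For $f'$, coarse and fine termination, their single peaked versions, and the coalition and preference manipulation problems of [15] are all polynomial. The constant in the running time grows quickly with $m$ and $1/\varepsilon$. We do not claim that $f'$ inherits other properties of $f$, such as neutrality.

## 4 Strategic manipulation

We now ask whether a similar change of rule works when the number of candidates is unbounded. We treat termination together with the following problem.

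**Definition 3 (COALITION MANIPULATION).**

**Input:** a profile, a candidate and a coalition of further agents.

**Output:** true iff the coalition has votes that elect the candidate.

Theorem 1 does not settle the question, because the manipulation in case (a) depends on exact tallies. We need a way to carry information from the early rounds of the count to the last round, in the presence of an adversary.

### 4.1 A count that corrects errors

Let $K\ge16$ be a power of two. For $x,y\in\{0,\dots,K-1\}$, let $x\oplus y$ be their bitwise exclusive or, read as an integer. Besides $c$ and $p$, we have two parties of $K$ candidates, $A=\{a_x\}$ and $B=\{b_y\}$. There may also be other candidates. The *amplifier* is the following profile.

- **Tree votes.** For each pair $(x,y)$, there are two votes of weight $1/(2K)$:
$$a_x>b_y>a_{x\oplus1}>b_{y\oplus1}>\dots>a_{x\oplus(K-1)}>b_{y\oplus(K-1)},$$
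$$b_y>a_x>b_{y\oplus1}>a_{x\oplus1}>\dots>b_{y\oplus(K-1)}>a_{x\oplus(K-1)}.$$
- **Reporting votes.** One vote of weight $K/400$ ranks all of $A$ and then $c$. Another of the same weight ranks all of $B$ and then $p$.
- **Base votes.** The votes $c>p$ and $p>c$ each have weight $3K/4$.

The tree votes have total weight $K$, and those with a given $x$ have weight 1. Each party member is ranked first in tree votes of weight $1/2$.

For a power of two $w\le K$, a *$w$-block* is an interval $\{iw,\dots,(i+1)w-1\}$. Thus $x$ and $x'$ share a $w$-block iff $x\oplus x'<w$. Call a block *empty* if $a_x$ has been eliminated for every $x$ in it. We need two facts about the tree votes. Both also hold with the parties exchanged.

**(F1)** *Suppose that $a_{x'}$ is the only remaining member of $A$ in its $w$-block, and that $\beta$ members of $B$ remain. Then the tree votes with $x$ in this block give it weight at least $w(1-\beta w/K)$.*

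Indeed, it holds the votes for $(x,y)$ whenever $x$ is in its block and no member of $B$ remains in the $w$-block of $y$. This excludes at most $\beta w$ values of $y$.

**(F2)** *The tree votes with $x$ in a non-empty $w$-block give each remaining member of $B$ total weight at most $w/2$.*

To see this, fix $b\in B$ and a remaining $a_{x'}$ in a block. As $x$ ranges over the block, $x\oplus x'$ takes each value $i\in\{0,\dots,w-1\}$ once. Among the votes with that $x$, those ranking $b$ above $a_{x'}$ weigh $(i+\frac12)/K$. These weights sum to $w^2/(2K)$, and there are at most $K/w$ blocks.

So a party that is spread over the blocks can keep about $w$ per block, while the members of the other party get only about $w/2$ each. This gap is present at every scale.

**Lemma 1.** *Delete weight at most $K/1000$ from the amplifier, and add arbitrary votes of weight at most $K/1000$. Suppose that, at some moment of the count, at most $K/1000$ members of $A$ have been eliminated and at most $K/16$ members of $B$ remain. Then $p$ wins. If the same holds with $A$ and $B$ exchanged, then $c$ wins.*

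**Proof.** Both $c$ and $p$ have tally at least $0.749K$. While they both remain, the other candidates share at most $1.006K$, of which at most $0.006K$ comes from reporting or added votes. If two or more others remain, one of them has at most $0.503K$. So $c$ and $p$ reach the last three.

Let $T_0$ be the moment in the statement. For $j\ge1$ with $2^j\le K/8$, let $T_j$ be the later of $T_0$ and $T(\frac34 2^j)$. Both $c$ and $p$ remain at all these moments.

Call a block of any size $w$ *damaged* if weight at least $w/8$ was deleted from the tree votes with $x$ in that block. Maximal damaged blocks are disjoint, so their union has size at most $8K/1000$. Let $Z$ consist of this union and all $x$ for which $a_x$ has gone by $T_0$. Then $|Z|\le0.009K$.

We prove by induction that, at $T_j$:

1. every empty $2^j$-block lies in $Z$;
2. at most $K/(16\cdot2^j)$ members of $B$ remain.

Both hold for $j=0$. Assume that they hold for $j$, and put $w=2^{j+1}$.

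Consider a $w$-block that is empty at $T_{j+1}$. If it was empty at $T_j$, then both of its halves lie in $Z$. Otherwise, its last member of $A$ was eliminated between these moments, with tally at most $3w/4$. At that time at most $K/(8w)$ members of $B$ remained. By (F1), the tree votes of the block would have given it at least $7w/8$ had none been deleted. The block is therefore damaged, which proves the first claim.

At $T_{j+1}$, each remaining member of $B$ has tally above $3w/4$. By (F2) and the first claim, more than $w/4$ of this comes from tree votes with $x\in Z$, reporting votes or added votes. Together these weigh at most $0.015K<K/64$. So at most $K/(16w)$ members remain, which proves the second claim.

Now take $2^j=K/8$. No member of $B$ remains. Since $|Z|<K/8$, some member of $A$ does. The last member of $A$ will hold at least $0.999K$. While it and $p$ remain, $c$ holds at most $0.751K$. The last three candidates are thus $c$, $p$ and a member of $A$.

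At that point $p$ holds the reporting vote of $B$, and has tally at least $(0.75+0.0025-0.001)K=0.7515K$. So $c$ is eliminated. Then $p$ has at least $1.499K$ and wins.

The other case is symmetric. The order of $c$ and $p$ within the tree votes was never used. ∎

The same set $Z$ serves at every scale. Errors therefore do not accumulate over the logarithmically many stages.

### 4.2 Hardness without near ties

We can now give our second main result.

**Theorem 4.** *There is a constant $\alpha>0$ such that the following holds for every fixed rational $\delta\in(0,\alpha]$. For STV with an unbounded number of candidates, given an unweighted profile $P$ of $n$ votes, it is NP-hard to distinguish these cases.*

*(a) Some $\delta n$ further votes give a profile that is $\alpha\delta n$-safe for $p$.*

*(b) $P$ is $\alpha n$-safe for $c$.*

**Proof.** We reduce from gap 3SAT-5. Let the formula have $k$ variables, and hence $5k/3$ clauses. Let $K$ be the power of two with $10^4k\le K<2\cdot10^4k$. Put
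$$\mu=\frac{\gamma k}{20K},\qquad \alpha=10^{-4}\left(\frac{\gamma}{4\cdot10^5}\right)^2.$$
Then $\mu<10^{-5}$ and $\alpha\le10^{-4}\mu^2$.

We use rational weights with a polynomially bounded common denominator. Multiplying by this denominator gives an unweighted instance, and safety scales with the profile.

*Construction.* Start with the amplifier. Add a candidate for each literal and a *holder* $h$ for each clause. Add the following votes.

- **Literal votes.** For each literal $\ell$, a vote $\ell>\neg\ell$ of weight $0.3$.
- **Clause votes.** For each clause $\ell_1\vee\ell_2\vee\ell_3$ with holder $h$, and each $y$, a vote $h>\ell_1>\ell_2>\ell_3>b_y$ of weight $0.4/K$.
- **Bias votes.** For each $x$, a vote for $a_x$ of weight $2\mu$.

These weigh at most $2k\le K/5000$ in all, and $|P|\le3K$. The bias gives $A$ a small lead, which falsified clauses can reverse.

In each case below, we count a profile that has been perturbed by total weight at most $\rho$, where $\rho\le3\alpha K$. Even with the coalition's votes, this profile meets the bounds on added and deleted weight in Lemma 1. Both $c$ and $p$ remain at all the moments that we consider, so no vote moves beyond them.

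One estimate is common to both cases. A holder that is eliminated before $T(0.35)$ has lost at least $0.05$ of its own weight by deletion. There are at most $20\rho$ such holders, and their clause votes weigh at most $8\rho$. Allowing for the weight added by the perturbation, we obtain:

(∗) *Up to $T(0.35)$, the literals together hold at most $9\rho$ from clause votes and the perturbation.*

*Suppose that the formula is satisfiable.* Fix a satisfying assignment. Let $\nu=\delta|P|/k$, so that $\delta\le\nu\le0.1$. For each true literal $\ell$, the coalition casts a vote $\ell>p$ of weight $\nu$. Perturb the result by at most $\rho=\alpha\delta|P|$. Note that $\rho/\nu\le3\alpha K$.

Consider $T(0.3+\nu/2)$. A true literal that has gone has lost at least $\nu/2$ of its own weight, so there are at most $2\rho/\nu$ of these. If both literals of a variable remain, the false one holds more than $\nu/2$ of the weight in (∗). There are at most $18\rho/\nu$ such variables.

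For every other variable, only the true literal remains, and it holds both literal votes. It can go before $T(\frac12+\mu)$ only if these votes have lost at least $0.05$. This happens for at most $20\rho$ variables.

Thus at most $40\rho/\nu$ true literals have gone at $T(\frac12+\mu)$. At most $200\rho/\nu$ clauses then have no remaining literal. So $B$ holds clause votes of weight at most $80\rho/\nu$.

Each member of $A$ starts with $\frac12+2\mu$ before deletions. Hence at most $\rho/\mu\le K/1000$ of them have gone at this moment.

Now apply (F2) with $w=1$. Apart from the member that holds the reporting vote, each remaining member of $B$ needs more than $\mu$ from three sources: tree votes whose $a_x$ has gone, clause votes, and the perturbation. The number that remain is therefore at most
$$1+\frac{\rho/\mu+80\rho/\nu+\rho}{\mu}\le1+\frac{246\,\alpha K}{\mu^2}\le\frac K{16}.$$
By Lemma 1, $p$ wins. This proves (a).

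*Suppose that every assignment falsifies at least a fraction $\gamma$ of the clauses.* Perturb $P$ by at most $\rho=\alpha|P|$.

If both literals of a variable remain at $T(0.35)$, they hold more than $0.1$ of the weight in (∗). There are at most $90\rho$ such variables. Choose an assignment that makes a remaining literal true for each variable that has one. It falsifies at least $\gamma k$ clauses, and all but $450\rho$ of these have no remaining literal.

A holder that remains at $T(0.45)$ has more than $0.05$ of added weight, so there are at most $20\rho$ of these. From then on, at least $\gamma k-470\rho\ge\gamma k/2$ clauses have lost their holder and all of their literals. Before deletions, their votes give each remaining member of $B$ at least
$$\frac{\gamma k}{2}\cdot\frac{0.4}{K}=4\mu.$$

Suppose that $b_y$ is eliminated before $T(\frac12+3\mu)$. If it goes before $T(0.45)$, the tree votes that rank it first have lost at least $0.05>\mu$. If it goes later, those tree votes and the clause votes with index $y$ have together lost at least $\mu$. These sets of votes are disjoint for different $y$. Hence at most $\rho/\mu\le K/1000$ members of $B$ have gone at $T(\frac12+3\mu)$.

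Finally, apply (F2) with $w=1$ and the parties exchanged. Each member of $A$ holds at most $2\mu$ from bias votes. Apart from the member that holds the reporting vote, each remaining member needs more than $\mu$ from the perturbation and from tree votes whose $b_y$ has gone. So at most
$$1+\frac{\rho/\mu+\rho}{\mu}\le\frac K{16}$$
members of $A$ remain. By Lemma 1, $c$ wins. This proves (b). ∎

**Corollary 2.** *There is a constant $\varepsilon>0$ such that, for every polynomial time $\varepsilon$-variant of STV, COALITION MANIPULATION is NP-complete and COARSE and FINE ELICITATION OVER are coNP-complete. This holds with unweighted votes and an unbounded number of candidates.*

**Proof.** Completions serve as witnesses, which gives membership. For hardness, take $\delta=\alpha/2$ and $\varepsilon=\alpha^2/4$, and let $\delta n$ votes be unknown. In case (a), some completion $Q$ is $\varepsilon|Q|$-safe for $p$. In case (b), every completion $Q$ is $\varepsilon|Q|$-safe for $c$. The variant agrees with STV on these profiles, so manipulation is NP-hard.

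For termination, first apply the variant to any one completion. If $c$ loses, we are in case (a), and the reduction outputs a fixed instance that is not over. If $c$ wins, elicitation is over iff we are in case (b). ∎

Theorem 3 thus has no counterpart for an unbounded number of candidates unless P = NP. The resistance of STV to manipulation, and the difficulty of terminating its elicitation, both survive any redefinition of the rule on sufficiently close elections.

## 5 Election pre-round

We might hope to escape this tension with a different rule. Theorem 7 of [15] states that coarse termination is polynomial for plurality preceded by one round of pairwise contests. Its proof credits each known vote to a fixed candidate. In the hybrid that is hard to manipulate [7], a vote goes to its best surviving candidate, and this can depend on the missing votes. For that version, termination is hard.

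**Theorem 5.** *Consider plurality after a pre-round with a given pairing, in which each vote counts for its best surviving candidate. With unweighted votes and an unbounded number of candidates, COARSE ELICITATION OVER is coNP-complete, even when just one vote is unknown.*

**Proof.** Two completions with different winners witness that elicitation is not over. For hardness, take a 3SAT-5 formula with at least seven clauses, and let $M$ be four times their number. Pair each literal with its negation. Pair $c$ and $p$ with dummies that the known votes rank last.

For each clause, take four votes that rank its literals and then $c$. For each of these $M$ votes, add one that ranks $p$ first and orders all the literals in reverse. Add $M-2$ votes that rank $c$ first, half with one order of the literals and half with its reverse.

Every pair of literals is tied, so the unknown vote selects any assignment that it likes. No literal scores more than 21. If the assignment satisfies the formula, $p$ scores at least $M$ and $c$ at most $M-1$. Otherwise, $c$ scores at least $M+2$ and $p$ at most $M+1$. Some assignment falsifies a clause, so elicitation is over iff the formula is unsatisfiable. ∎

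## 6 Uncertainty about votes

A coalition seldom knows the other votes exactly. Theorem 4 shows that hardness does not depend on such knowledge.

**Corollary 3.** *Suppose that, after the coalition has voted, each vote is independently marked with probability at most $\alpha^2/16$, and the marked votes are replaced arbitrarily. For STV with $n$ unweighted votes outside the coalition and an unbounded number of candidates, it is NP-hard to distinguish whether the coalition can make $p$ win with probability $1-2^{-\Omega(n)}$, or only with probability $2^{-\Omega(n)}$.*

**Proof.** Take $\delta=\alpha/2$. The expected number of marked votes is at most $\alpha^2n/8$. By Hoeffding's inequality, there are at most $\alpha^2n/4$ except with probability $2^{-\Omega(n)}$. Replacing them moves the profile by at most $\alpha\delta n$. In case (a), $p$ then still wins. In case (b), the distance from $P$ is at most $\delta n+\alpha\delta n\le\alpha n$, so $c$ wins. ∎

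The *margin of victory* is the least number of votes that must be replaced to change the winner.

**Corollary 4.** *For STV with $N$ unweighted votes and an unbounded number of candidates, it is NP-hard to approximate the margin of victory within an additive error of $\alpha N/10$.*

**Proof.** Take $\delta=\alpha/10$ and add any $\delta n$ votes to $P$, so that $N\le1.1n$. If $c$ loses, we are in case (a). Suppose that $c$ wins. In case (a), replacing the added votes elects $p$, so the margin is at most $0.1\alpha n$. In case (b), it exceeds $0.45\alpha n$. An estimate with error at most $0.11\alpha n$ separates the two. ∎

## 7 Related work

Bartholdi and Orlin proved that STV is NP-hard for a single agent to manipulate [3]. The idea of passing one vote through a sequence of tied contests, which we use at the root in Theorem 1, is theirs. Conitzer and Sandholm deduced that termination is hard for STV [6]. Walsh separated coarse from fine termination and drew attention to the tension with manipulation [15]. Xia and Conitzer classified the possible and necessary winner problems for many rules [19]. Jelvani and Marian gave a branch and bound method for STV with outstanding ballots [12].

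Xia proved that the margin of victory of STV is NP-hard to compute [17]. The closest work to ours is that of Hillebrand, Manurangsi, Suppakitpaisarn and Vajanopath [11]. They showed that the margin of victory and bribery are NP-hard to approximate for STV within a factor $n^{1-\zeta}$. A multiplicative bound of this kind does not by itself exclude an additive approximation scheme, or a tractable variant of the rule. Theorem 1 gives a gap from 1 to $n-n^\zeta$ for added votes. Theorem 4 gives linear margins in both of its cases, against deletions as well as additions.

Conitzer, Sandholm and Lang established the hardness of weighted manipulation with few candidates [8]. Brelsford et al. gave approximation schemes for scoring rules in this setting [5]. Theorem 3 instead gives exact algorithms for a nearby rule, whatever anonymous and homogeneous rule we start from. Its separation of heavy and light agents is a standard device from approximation schemes.

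Procaccia and Rosenschein [13], and Xia and Conitzer [18], showed that manipulation is often easy to decide under various distributions. Walsh found the same for STV in experiments [16]. Our results concern the worst case and are consistent with theirs. Xia and Zheng proved smoothed hardness results for computing Kemeny and Slater rankings [20]. Bachmeier et al. showed that several problems for pairwise rules are hard with a constant number of voters, where every non-zero pairwise margin is a constant fraction of the electorate [2]. That route is closed for STV, since only a constant number of candidates would then have any support. Restoring a noisy signal at each stage, as in Lemma 1, goes back to von Neumann [14].

## 8 Conclusions

We have examined whether the hardness of terminating elicitation depends on the election being close. With a fixed number of candidates it does: for anonymous and homogeneous rules, it can always be removed by changing the rule on near ties. For STV with an unbounded number of candidates it does not. Unless P = NP, an efficient deterministic elicitor may have to question almost twice as many agents as were needed. Termination and manipulation also stay hard for every sufficiently close variant of the rule.

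The constant $\alpha$ that we obtain is very small, and our elections have many candidates. The results therefore limit general algorithms, and say little about typical political elections. It remains open how large $\varepsilon$ can be in Corollary 2, that is, how far a rule must depart from STV before termination can become easy.
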